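\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\one}{\overline{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\app}{\rightsquigarrow}

\title{Exact Conditions for Consistent Estimation of Functionals of
$\phi$-Mixing Coefficients from a Single Trajectory}
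\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao proved that the sum of the $\phi$-mixing coefficients of a real-valued
stationary ergodic process has a universal strongly consistent estimator.
We determine all functionals of the coefficient sequence with this property.
They are exactly those that are continuous from below, in an explicit sense
that takes the period into account. No monotonicity or measurability is
assumed. One plug-in rule, based on one trajectory, estimates all of them
almost surely. No other functional can be estimated, even in probability and
from a growing number of independent trajectories. An estimable functional
is either identified exactly in finite time or admits no rate of convergence
at all. For the sum, every consistent estimator is arbitrarily slow already
on $1$-dependent processes, and finiteness cannot be tested. The
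classification remains valid under any prior upper bound on the coefficients.
\end{abstract}

\section{Introduction}

Let $X$ be a real-valued stationary ergodic process with uniform-mixing
coefficients $\phi(1),\phi(2),\ldots$. Khaleghi and Lugosi~\cite{KL}
estimated the sums of the $\alpha$- and $\beta$-mixing coefficients from one
sample path and asked about $\Phi=\sum_m\phi(m)$. Yao~\cite{Yao} answered
their question with a law-independent statistic that converges almost surely
to $\Phi$ in $[0,\infty]$. The proof is tied to that target: when $\Phi$ is
finite, it bounds the variance of the empirical frequencies.

Many other features of the sequence $\phi$ occur in probability and
statistics, among them weighted series, mixing times, decay exponents and
summability itself. Theorem~\ref{thm:main} decides, for an arbitrary map $F$
from coefficient sequences to a metric space, whether $F(\phi)$ can be
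estimated:
\[
  F(\phi)\text{ is universally estimable}
  \quad\Longleftrightarrow\quad
  F\text{ is continuous from below}.
\]
The condition on the right concerns numerical sequences only. The theorem
also decides whether a rate of convergence is possible. It contains Yao's
theorem and shows that no rate, and no consistent upper confidence bound,
can be added to it.

\paragraph{Central mechanism.}
For sufficiency we estimate the whole sequence in such a way that the
estimate eventually lies below $\phi$ at all lags and, unless $\phi\equiv1$,
has the correct limit. This rests on zero--one laws of Berbee and Bradley.
Necessity is the main part of the paper. Given sequences $a_k$ that approach
$a$ from below, we construct processes whose coefficients are \emph{exactly}
$a_k$ and which can be perturbed, almost invisibly on any finite horizon, to
have coefficients exactly $a_{k'}$ for a much larger $k'$. Baire's theorem
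then yields a process with coefficients $a$ on which a given estimator
fails. The difficulty is that independent sources of dependence accumulate,
whereas a perturbation must raise some coefficients to prescribed values
without overshooting at any other lag. We therefore build rare signals about
the future that suppress one another, so that their effects combine by a
maximum. The aperiodic and periodic cases use different signals.

\paragraph{Relation to prior constructions.}
Dyadic cylinders and lower recovery by fixed witnesses are taken
from~\cite{KL,Yao}. The doubling argument for the variance is
Ibragimov's~\cite{Ibr}. Stationary sequences with essentially arbitrary
mixing rates go back to Kesten and O'Brien~\cite{KOB}, and stacking
independent components is a standard device for such examples. The random
intervals of Section~\ref{sec:first} have a law of the type introduced by
Shearer~\cite{Shearer}. Rare markers are used against independence tests
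in~\cite{YaoInd}, and topological obstructions to consistency are
classical~\cite{LS,DP}. What is needed here, beyond these ideas, is exact
control of every coefficient under repeated perturbation.

\section{Definitions and main theorem}

Let $\N=\{1,2,\ldots\}$. We index stationary processes by $\mathbb Z$ and
observe only $X_1^n=(X_1,\ldots,X_n)$. With
$\cF_s^t=\sigma(X_u:s\leq u\leq t)$, put
\begin{equation}\label{eq:phi}
  \phi_X(m):=\sup\bigl\{\Pp(B\mid A)-\Pp(B):
  A\in\cF_{-\infty}^0,\ \Pp(A)>0,\ B\in\cF_m^\infty\bigr\},
  \qquad m\in\N.
\end{equation}
Absolute values are unnecessary because $B$ may be complemented. This
agrees with the one-sided definition~\cite[Appendix~A]{Yao}. Approximating
$A$ and $B$ in probability shows that the supremum may be restricted to any
generating algebras of cylinder events. We call the sequence $\phi_X$ the
\emph{profile} of $X$.

Let $\cS$ be the set of nonincreasing sequences $a:\N\to[0,1]$ such that
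\[
  \lim_{m\to\infty}a(m)=1-\frac1{p(a)}
  \qquad\text{for some }p(a)\in\N\cup\{\infty\}.
\]
We call $p(a)$ the \emph{period}. The only element with infinite period is
$\one=(1,1,\ldots)$. It will follow from Lemma~\ref{lem:phase} and
Theorem~\ref{thm:ind} that $\cS$ is exactly the set of profiles of
stationary ergodic processes.

For $a_k,a\in\cS$, write $a_k\app a$ if
\begin{equation}\label{eq:approach}
  a_k\leq a\text{ for all }k,\qquad
  a_k\to a\text{ pointwise},\qquad
  p(a_k)=p(a)\text{ for all }k\text{ unless }a=\one.
\end{equation}
Monotonicity in $k$ is not required. A nonempty class $\cC\subseteq\cS$ is
\emph{hereditary} if $a\in\cC$, $a'\in\cS$ and $a'\leq a$ imply $a'\in\cC$.
The main example is $\cC=\cS$, which imposes nothing on the process. Others
are given by $\phi$-mixing, by summability, by $1$-dependence, or by any
prescribed upper bound.

Let $(M,d)$ be a metric space. A map $F:\cC\to M$ is \emph{continuous from
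below} if $a_k\app a\in\cC$ implies $F(a_k)\to F(a)$. It is \emph{locally
constant from below} if $a_k\app a\in\cC$ implies $F(a_k)=F(a)$ for all
large $k$. We extend $F$ arbitrarily to $\cS\setminus\cC$.

In negative statements we allow more data. An \emph{estimator} is a sequence
of Borel maps $T_n:\R^{n\times n}\to M$, applied to $n$ independent copies
of $X_1^n$. It is \emph{weakly consistent on $\cC$} if $T_n\to F(\phi_X)$ in
probability for every real-valued stationary ergodic $X$ with
$\phi_X\in\cC$.

\begin{theorem}[Classification of estimable functionals]\label{thm:main}
There are deterministic Borel maps $\widehat a_n:\R^n\to\cS$, each with
finite range, such that the following holds for every hereditary class
$\cC$, every metric space $(M,d)$ and every map $F:\cC\to M$.
\begin{enumerate}
\item[\textup{(i)}] If $F$ is continuous from below, then for every
real-valued stationary ergodic $X$ with $\phi_X\in\cC$,
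\[
  F\bigl(\widehat a_n(X_1^n)\bigr)\longrightarrow F(\phi_X)
  \qquad\text{almost surely}.
\]
If $F$ is locally constant from below, then almost surely the two sides are
equal for all large $n$.
\item[\textup{(ii)}] If $F$ is not continuous from below, then no estimator
is weakly consistent on $\cC$.
\item[\textup{(iii)}] If $F$ is not locally constant from below, then there
is $a\in\cC$ with the following property. For every estimator that is weakly
consistent on $\cC$ and every sequence $r_n\to0$, some stationary ergodic
process with profile $a$ satisfies
\[
  \limsup_{n\to\infty}\Pp\bigl(d(T_n,F(a))>r_n\bigr)=1.
\]
\end{enumerate}
\end{theorem}

The two negative assertions come from a single statement.

\begin{theorem}[Indistinguishability from below]\label{thm:ind}
Let $a_k\app a$, and let $E_n\subseteq\R^{n\times n}$ be Borel sets, viewed
as events about $n$ independent copies of $X_1^n$. Suppose that
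$\Pp(E_n)\to1$ for every stationary ergodic process whose profile is one of
the $a_k$. Then there is a stationary ergodic process with profile exactly
$a$ for which $\limsup_n\Pp(E_n)=1$.
\end{theorem}

\begin{remark}[The extended sum]
By Fatou's lemma, $F(a)=\sum_m a(m)\in[0,\infty]$ is continuous from below
on $\cS$. The statistic $\min\{n,F(\widehat a_n)\}$ therefore recovers
\cite[Theorem~2.1]{Yao}. Further consequences are collected in
Section~\ref{sec:completion}.
\end{remark}

\paragraph{Related work and exact scope.}
The closest result is~\cite{Yao}. It treats the sum and its tails, and
individual coefficients when $\Phi<\infty$; it contains no converse.
Topological criteria for testing general hypotheses about ergodic laws were
given by Nobel~\cite{Nobel} and Ryabko~\cite{Ryabko}. They are conditions on
sets of laws, and they do not identify which conditions on mixing
coefficients satisfy them. For general hypotheses about ergodic processes,
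weak and strong testability differ~\cite{YaoWeak}. By
Theorem~\ref{thm:main}, they coincide for hypotheses about the profile.
Finite-sample lower bounds for the average mixing time of a Markov chain
appear in~\cite{JE}. The asymmetry between lower and upper bounds found here
resembles the one described by Donoho~\cite{Donoho} for functionals of a
density.

Our converse uses $[0,1)$-valued processes whose finite-dimensional laws
have densities. We make no claim of necessity for a fixed finite alphabet.

\section{Reduction to a mixing phase and a variance bound}

We use three published facts; see \cite[Theorems~4.1 and~4.2, and
(1.11), (1.13)]{Survey}. The word \emph{mixing}, without a prefix, has its
ergodic-theoretic meaning.
\begin{enumerate}
\item[(F1)] (Berbee~\cite{Berbee}.) Let $X$ be stationary and ergodic with
$\beta(m)<1$ for some $m$, as holds when $\phi(m)<1$. Then the path space
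has a finite partition into $p$ sets of probability $1/p$ that are
cyclically permuted by the shift and belong, modulo null sets, to both the
past and the future tail field. Conditionally on any of them, the sequence
of consecutive $p$-blocks is stationary and absolutely regular, hence
mixing. We call these sets \emph{phases}.
\item[(F2)] (Bradley~\cite{Bradley80}.) A stationary mixing sequence has
either $\phi(m)\to0$ or $\phi(m)=1$ for all $m$.
\item[(F3)] (Cogburn, Ibragimov.) If two $\sigma$-fields have
$\phi$-coefficient $x$, then square-integrable variables measurable with
respect to them have correlation at most $2\sqrt x$.
\end{enumerate}

For a phase $C$, let $\Pp_C=\Pp(\,\cdot\mid C)$, and let $\phi_C(m)$ be the
supremum over $j$ of the $\phi$-coefficient between $\cF_{-\infty}^j$ and
$\cF_{j+m}^\infty$ under $\Pp_C$.

\begin{lemma}[Mixing within a phase]\label{lem:phase}
Let $X$ be stationary and ergodic with $\phi_X\neq\one$, and let $p$ be as in
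\textup{(F1)}. Then $\phi_C(m)\to0$ for every phase $C$, and
$\phi_X(m)\to1-1/p$.
\end{lemma}

\begin{proof}
Take $A\in\cF_{-\infty}^j$ with $\Pp_C(A)>0$ and $B\in\cF_{j+m}^\infty$. As
$C$ belongs to both fields,
\[
  \Pp_C(B\mid A)-\Pp_C(B)\leq\Pp(B\cap C\mid A\cap C)-\Pp(B\cap C)
  \leq\phi_X(m).
\]
Hence $\phi_C\leq\phi_X$. By (F2), the $p$-block sequence is $\phi$-mixing
under $\Pp_C$. Enlarging past and future to whole blocks gives
$\phi_C(m)\to0$.

The choice $A=B=C$ shows that $\phi_X(m)\geq1-1/p$. Conversely,
$\Pp(B)\geq\Pp_C(B)/p$, so
$\Pp(B\mid A\cap C)-\Pp(B)\leq\phi_C(m)+1-1/p$. Averaging with weights
$\Pp(C\mid A)$ gives $\phi_X(m)\leq1-1/p+\max_C\phi_C(m)$.
\end{proof}

\begin{lemma}[Variance along a progression]\label{lem:variance}
In the same setting, choose $m_0$ with $\phi_C(m_0)\leq1/256$. Let $Q$ be a
positive multiple of $p$, let $W\subseteq\R^r$ be Borel, and put
$I_j=\1\{X_{t+jQ+1}^{t+jQ+r}\in W\}$ for a fixed $t$. Under $\Pp_C$, the
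average of $2^k$ consecutive $I_j$ has standard deviation at most
$5(r+m_0)(3/4)^k$.
\end{lemma}

\begin{proof}
The sequence $(I_j)$ is stationary under $\Pp_C$. Let $s_N$ be the standard
deviation of a sum of $N$ consecutive terms, and put $D=r+m_0$. In a sum of
$2N$ terms, shift the second half by $D$ places. This changes the centered
sum by at most $2D$. By (F3), the two halves then have correlation at most
$1/8$. Therefore
\[
  s_{2N}\leq\sqrt{2+\tfrac14}\,s_N+2D,
  \qquad\text{that is,}\qquad
  s_{2N}+4D\leq\tfrac32(s_N+4D).
\]
Since $s_1\leq1$, we obtain $s_{2^k}\leq5D(3/2)^k$.
\end{proof}

\section{Construction of the estimator}

Applying the Borel bijection $x\mapsto\frac12+\frac1\pi\arctan x$ to the
observations leaves the profile unchanged, so we assume they lie in $(0,1)$.
For a level $c\geq1$, set
\[
  Q_c:=c!,\qquad N_c:=2^{c^3},\qquad n_c:=N_cQ_c+3c.
\]
Let $\cD_c$ be the field on $(0,1)^{3c}$ generated by the $2^{3c^2}$ dyadic
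cubes of side $2^{-c}$, and write $\|\mu\|_c=\max_{W\in\cD_c}|\mu(W)|$. For
$0\leq t\leq Q_c$ and $W\in\cD_c$, define
\[
  \widehat P_{c,t}(W):=\frac1{N_c}\sum_{j=0}^{N_c-1}
  \1\bigl\{X_{t+jQ_c+1}^{t+jQ_c+3c}\in W\bigr\},
  \qquad
  \widehat P_c:=\frac1{Q_c}\sum_{t=0}^{Q_c-1}\widehat P_{c,t}.
\]
Thus $\widehat P_c$ is the frequency over the first $N_cQ_c$ sliding windows.
The period is estimated by
\[
  \widehat p_c:=\min\bigl\{t\in\{1,\ldots,Q_c\}:
  \|\widehat P_{c,t}-\widehat P_{c,0}\|_c\leq2/c\bigr\}.
\]
The value $t=Q_c$ always qualifies, since the distance is then at most
$1/N_c$. For $m\leq c$, put
\begin{equation}\label{eq:score}
  e_c(m):=\max_{A,B}\left\{
  \frac{\widehat P_c(A\cap B)-1/c}{\widehat P_c(A)+1/c}
  -\widehat P_c(B)-\frac1c\right\},
\end{equation}
where $A\in\cD_c$ depends only on coordinates $1,\ldots,c$ and $B\in\cD_c$
only on coordinates $c+m,\ldots,3c$. Finally, for $n_c\leq n<n_{c+1}$ and
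$m\in\N$, let
\begin{equation}\label{eq:estimator}
  \widehat a_n(m):=\max\Bigl(\{1-1/\widehat p_c\}\cup
  \{e_c(m'):m\leq m'\leq c\}\Bigr),
\end{equation}
and let $\widehat a_n=0$ for $n<n_1$. The sequence \eqref{eq:estimator} is
nonincreasing, lies in $[0,1]$, and equals $1-1/\widehat p_c$ for $m>c$.
It therefore belongs to $\cS$. It depends only on the dyadic cells of
$X_1,\ldots,X_{n_c}$, so it is Borel and has finite range.

\section{Upper control and lower recovery}

\begin{proposition}[Upper control and identification of the period]
\label{prop:upper}
Let $X$ be stationary and ergodic with $\phi_X\neq\one$. Almost surely, for
all large $n$, we have $\widehat a_n\leq\phi_X$ and
$p(\widehat a_n)=p(\phi_X)$.
\end{proposition}

\begin{proof}
It suffices to work under $\Pp_C$ for a fixed phase $C$. Put $p=p(\phi_X)$
and $P_{c,t}(W)=\Pp_C(X_{t+1}^{t+3c}\in W)$. For $c\geq p$, the number $Q_c$
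is a multiple of $p$. Summing Lemma~\ref{lem:variance} over cubes and over
$t$, Markov's inequality gives
\[
  \Pp_C\Bigl(\max_{0\leq t\leq Q_c}\|\widehat P_{c,t}-P_{c,t}\|_c>1/c\Bigr)
  \leq5c\,(c!+1)\,2^{3c^2}(3c+m_0)\,(3/4)^{c^3}.
\]
This is summable. By Borel--Cantelli, the maximum is almost surely at most
$1/c$ for all large $c$. Consider such $c$.

We have $P_{c,p}=P_{c,0}$, so $\widehat p_c\leq p$. For $0<t<p$, the laws of
$(X_{t+s})_{s\geq1}$ and $(X_s)_{s\geq1}$ under $\Pp_C$ are carried by
different phases, and so differ on some dyadic cylinder. Hence
$\|P_{c,t}-P_{c,0}\|_c>4/c$ for large $c$, and then $\widehat p_c=p$.

The average of $P_{c,t}$ over $0\leq t<Q_c$ is the stationary law $P_c$ of
$X_1^{3c}$. Thus $\|\widehat P_c-P_c\|_c\leq1/c$. If $P_c(A)>0$, the score
in \eqref{eq:score} is at most $P_c(B\mid A)-P_c(B)\leq\phi_X(m)$. If
$P_c(A)=0$, it is at most zero. So $e_c(m)\leq\phi_X(m)$ for all $m\leq c$.
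Since $\phi_X$ decreases to $1-1/p$, every term in \eqref{eq:estimator} is
at most $\phi_X(m)$.
\end{proof}

\begin{proposition}[Lower recovery]\label{prop:lower}
For every stationary ergodic $X$, almost surely,
$\liminf_n\widehat a_n(m)\geq\phi_X(m)$ for all $m$.
\end{proposition}

\begin{proof}
Fix events $A\in\cF_{-\infty}^0$ and $B\in\cF_m^\infty$ that are finite
unions of dyadic cylinders, with $\Pp(A)>0$. For large $c$, their translates
by $c$ are admitted in \eqref{eq:score}. The three frequencies in their score
are ergodic averages of $\1_A$, $\1_B$ and $\1_{A\cap B}$ over the times
$c,\ldots,c+N_cQ_c-1$. As $c/(N_cQ_c)\to0$, Birkhoff's theorem shows that
the score converges almost surely to $\Pp(B\mid A)-\Pp(B)$. There are
countably many triples $(m,A,B)$, and they exhaust the suprema
\eqref{eq:phi}.
\end{proof}

\section{A category criterion for indistinguishability}

We turn to Theorem~\ref{thm:ind}. From now on, convergence of stationary
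laws means total-variation convergence of every finite-dimensional marginal.
The stationary laws on $[0,1)^{\mathbb Z}$ are complete for the metric
$\sum_n2^{-n}\|P_n-P'_n\|_{\rm TV}$, where $P_n$ is the $n$-dimensional
marginal. Let $\cE$ be the set of ergodic ones.

A law is ergodic exactly when, for each dyadic cylinder $W$ and each
$j\in\N$, there is $n$ such that the frequency of $W$ over $n$ windows is
at $L^1$-distance less than $1/j$ from $P(W)$. Necessity is the ergodic
theorem, and sufficiency follows by conditioning on the invariant field.
These are countably many open conditions. So $\cE$ is a $G_\delta$ set, and
Baire's theorem holds in every relatively closed subset of $\cE$. Also,
$P\mapsto\phi_P(m)$ is lower semicontinuous, since the supremum in
\eqref{eq:phi} can be taken over cylinders.

\begin{lemma}[Category criterion]\label{lem:baire}
Let $a_k\app a$. The conclusion of Theorem~\ref{thm:ind} holds if there are
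nonempty sets $\cG_k\subseteq\cE$ such that:
\begin{enumerate}
\item[\textup{(G1)}] every law in $\cG_k$ has profile at most $a_k$;
\item[\textup{(G2)}] for all $k$, $m$ and $\eta>0$, the laws with
$\phi(m)>a_k(m)-\eta$ are dense in $\cG_k$;
\item[\textup{(G3)}] for every $j$, the set $\bigcup_{k\geq j}\cG_k$ is dense
in $\bigcup_k\cG_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take closures in $\cE$. By lower semicontinuity, the laws in
$\overline{\cG_k}$ have profile at most $a_k$, and the sets
$\{\phi(m)>a_k(m)-1/j\}$ are open. They are dense in $\overline{\cG_k}$ by
(G2). By Baire's theorem, laws with profile exactly $a_k$ are dense in
$\overline{\cG_k}$.

Let $\cG$ be the closure of $\bigcup_k\cG_k$. Its members have profile at
most $a$. By (G3) and the preceding paragraph, every nonempty open subset
of $\cG$ contains laws with profile $a_k$ for arbitrarily large $k$. Hence,
for all $m$ and $j$, the open sets
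\[
  \{P:\phi_P(m)>a(m)-1/j\}
  \qquad\text{and}\qquad
  \bigcup_{n\geq j}\{P:P_n^{\otimes n}(E_n)>1-1/j\}
\]
are dense in $\cG$. Any law of $\cG$ that lies in all of them has the
required properties.
\end{proof}

\section{Two building blocks}\label{sec:blocks}

We bound profiles by exhibiting a common part of the conditional and
unconditional laws of the future. Let $\nu$ be the law of $(X_u)_{u\geq m}$.
Call $X$ \emph{$(s,t)$-minorized at lag $m$} if there is a $\sigma$-field
$\cH\supseteq\cF_{-\infty}^0$ for which the conditional law $\mu$ of
$(X_u)_{u\geq m}$ given $\cH$ almost surely satisfies
\[
  \mu\geq s\kappa\quad\text{and}\quad\nu\geq t\kappa
  \qquad\text{for some probability measure }\kappa.
\]
Here $\kappa$ may depend on $\mu$. This implies
\begin{equation}\label{eq:minor}
  \phi_X(m)\leq1-\min\{s,t\}.
\end{equation}
If two independent processes are $(s,t)$- and $(s',t')$-minorized, then the
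pair is $(ss',tt')$-minorized, as one sees by taking product measures.

A \emph{hazard} is a nonincreasing sequence $g:\N\to[0,\infty]$ with finitely
many nonzero terms; their number is $R(g)$. A \emph{design} is a finite list
$(g_i,\varepsilon_i)_{1\leq i\leq I}$ of nonzero finite-valued hazards and
positive rates. We call $i$ a \emph{type} and write
\[
  R_i:=R(g_i),\qquad \Delta_i(j):=g_i(j)-g_i(j+1).
\]

Fix a hazard $\bar g$, the \emph{envelope}, and a \emph{tolerance}
$\delta\in(0,1/2)$. We give two kinds of construction. Each says when a
design \emph{fits} a hazard $g\leq\bar g$, and attaches a stationary process
to every design that fits $\bar g$. A letter of this process is a pair
$(y,u)$. The \emph{symbol} $y$ lies in a fixed countable set containing $0$,
and $u=(u^1,u^2,\ldots)\in[0,1)^\N$ is a vector of \emph{channels}. Let
$\lambda$ be product Lebesgue measure on $[0,1)^\N$. The empty design fits
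every hazard and gives i.i.d.\ letters $(0,u)$ with $u\sim\lambda$. No other
design fits the zero hazard.

\begin{proposition}[Building blocks]\label{prop:blocks}
Suppose that a design fits both $g\leq\bar g$ and $\bar g$. Its process is
mixing, and its finite-dimensional laws have densities with respect to
products of counting measure and $\lambda$. Moreover:
\begin{enumerate}
\item[\textup{(a)}] At every lag $m$, a process of the first kind is
$\bigl(e^{-g(m)},\max\{1-\delta,e^{-g(m)}\}\bigr)$-minorized, and one of the
second kind is $\bigl(1-\delta,e^{-g(m)}\bigr)$-minorized.
\item[\textup{(b)}] Given $m$ and $\eta>0$, the process is a limit of
processes whose designs fit $g$ and $\bar g$ and which have events
$A\in\cF_{-\infty}^0$ and $B\in\cF_m^\infty$ with $\Pp(A)>0$ and
\begin{align*}
  \Pp(B\mid A)&\leq e^{-g(m)}+\eta, & \Pp(B)&\geq1-\eta
  &&\text{(first kind)},\\
  \Pp(B\mid A)&\geq1-\eta, & \Pp(B)&\leq e^{-g(m)}+\eta
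  &&\text{(second kind)}.
\end{align*}
\item[\textup{(c)}] If hazards $g^{(k)}\leq\bar g$ converge pointwise to
$\bar g$, then the design fits $g^{(k)}$ for all large $k$.
\end{enumerate}
\end{proposition}

Part (a) is trivial for the empty design. Part (b) is trivial when $g(m)=0$,
with $A$ and $B$ the whole space. Otherwise we prove (b) by appending a new
type $*=I+1$ with
\begin{equation}\label{eq:new}
  g_*:=(1-1/s)\min\{g,s\},
\end{equation}
where $s>1$ is so large that $e^{-g_*(m)}\leq e^{-g(m)}+\eta/2$, and letting
its rate $\varepsilon_*$ tend to zero. Note that $R_*=R(g)$ and that $g_*<g$
on $\{1,\ldots,R_*\}$.

\subsection{The first kind: predicting a rare event}\label{sec:first}

Put $\varepsilon=\sum_i\varepsilon_i$. A nonempty design fits $g\neq0$ if
\begin{equation}\label{eq:fit1}
  g_i(m)<g(m)\quad(i\leq I,\ m\leq R_i),\qquad
  R(g)\,\varepsilon<\min\bigl\{\delta,\,1-e^{-g(R(g))}\bigr\}.
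\end{equation}
In this subsection $R:=R(g)$, so that $R_i\leq R$.

Let $(\xi_t)$ be i.i.d., equal to $i$ with probability $\varepsilon_i$ and to
$0$ otherwise. An \emph{interval of type $i$} occupies $[t,t+R_i-1]$ if
$\xi_t=i$ and $\xi$ vanishes on the rest of this set. These intervals are
pairwise disjoint. Let $\omega^-$ be the collection of typed intervals that
start at times $t\leq0$, and $\omega^+$ the collection of the others.

\begin{lemma}[Domination for the intervals]\label{lem:intervals}
For all $A\in\sigma(\omega^-)$ and $B\in\sigma(\omega^+)$,
\[
  (1-R\varepsilon)\,\Pp(A\cap B)\leq\Pp(A)\Pp(B).
\]
\end{lemma}

\begin{proof}
Finitely many distinct typed intervals are all present with probability
$\prod\varepsilon_i(1-\varepsilon)^{R_i-1}$ if they are disjoint, and with
probability zero otherwise. These probabilities determine the law of the
configuration, which is therefore invariant under time reversal. Given the
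intervals that start after $t$, an interval starts at $t$ with probability
at most $\varepsilon$, because this requires $\xi_t\neq0$. By reversal,
\begin{equation}\label{eq:ends}
  \Pp(\text{an interval ends at }t\mid\text{the intervals ending before }t)
  \leq\varepsilon.
\end{equation}

Let $C\in\sigma(\omega^-)$ be the event that some interval contains both $0$
and $1$. By additivity we may assume that $A=\{\omega^-\in H\}$, where
either all or none of the configurations in $H$ contain such an interval.
Note that $B$ depends only on $(\xi_t)_{t\geq1}$.

In the first case, let $\omega'$ be the configuration obtained after
replacing $\xi_t$ by $0$ for all $t\geq1$. It is independent of $B$. It
equals $\omega^-$ on $C$, and also on $\{\xi_1=\cdots=\xi_R=0\}$. Thus
\[
  \Pp(A\cap B)\leq\Pp(\omega'\in H)\Pp(B),\qquad
  \Pp(A)\geq(1-\varepsilon)^R\,\Pp(\omega'\in H).
\]

In the second case, let $\omega''$ consist of the intervals ending at times
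$t\leq0$. It is independent of $B$, and $A=\{\omega''\in H\}\setminus C$. On
$C$ some interval ends in $[1,R]$, so \eqref{eq:ends} gives
$\Pp(C\mid\omega'')\leq R\varepsilon$. Thus
\[
  \Pp(A\cap B)\leq\Pp(\omega''\in H)\Pp(B),\qquad
  \Pp(A)\geq(1-R\varepsilon)\,\Pp(\omega''\in H).
\]
In both cases the claim follows.
\end{proof}

Now let $(u_t)$ be i.i.d.\ with law $\lambda$, independent of $\xi$, and put
$V_t=\lfloor1/(1-u_t^1)\rfloor$. Then $\Pp(V_t=w)=1/(w(w+1))$ for $w\in\N$.
An interval of type $i$ that starts at $t$ makes a \emph{guess} $W_{t,j}$
about time $t+j$ for each $1\leq j\leq R_i$. With probability
$e^{-\Delta_i(j)}$ the guess is an independent copy of $V_0$, and otherwise
it is $V_{t+j}$. All these choices are independent. The letter at time $t$
is $(y_t,u_t)$, where $y_t=(i,W_{t,1},\ldots,W_{t,R_i})$ if an interval of
type $i$ starts at $t$, and $y_t=0$ otherwise.

\begin{proof}[Proof of Proposition~\ref{prop:blocks} for the first kind]
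The letter at time $t$ is a function of i.i.d.\ variables indexed by
$[t,t+R]$. So the process is mixing, and it is $(1,1)$-minorized at lags
$m>R$. Densities exist because the channels are i.i.d.\ with law $\lambda$
and the symbols are countable.

(a) Let $m\leq R$ and $\cH=\cF_{-\infty}^0$. This field is generated by
$\omega^-$, the guesses of its intervals, and $(u_t)_{t\leq0}$. Given all
intervals, the joint law of these guesses and of all channels depends only
on $\omega^-$. Hence, given $\cH$, the configuration $\omega^+$ has law
$\Pp(\omega^+\in\cdot\mid\omega^-)$, and the $u_s$ with $s\geq1$ are
independent of it. They are also independent of each other, since each guess
concerns one time.

At most one interval of $\omega^-$ makes guesses about positive times,
namely the one containing $0$. If there is one, let it have type $i$ and
start at $t\leq0$. A guess has the law of $V_0$ whichever way it was
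produced. So, for $1\leq s\leq t+R_i$, the conditional law of $u_s$ is at
least $e^{-\Delta_i(s-t)}\lambda$. For all other $s\geq1$ it is $\lambda$.
The product of these factors over $s\geq m$ is
$e^{-g_i(m-t)}\geq e^{-g(m)}$.

The letters from time $m$ on are produced from $\omega^+$ and
$(u_s)_{s\geq m}$ by a fixed Markov kernel. Let $\kappa$ be their law when
$\omega^+$ has law $\Pp(\omega^+\in\cdot\mid\omega^-)$ and the channels are
independent of it and i.i.d.\ with law $\lambda$. We have just shown that
$\mu\geq e^{-g(m)}\kappa$. Lemma~\ref{lem:intervals} gives
$\nu\geq(1-R\varepsilon)\kappa$. By \eqref{eq:fit1},
$1-R\varepsilon\geq\max\{1-\delta,e^{-g(m)}\}$.

(b) Append the type \eqref{eq:new}. For small $\varepsilon_*$, the
inequalities \eqref{eq:fit1} persist for $g$ and for $\bar g$. The old and
new sequences $\xi$ can be coupled to differ at each site with probability
$\varepsilon_*$, so the laws converge as $\varepsilon_*\to0$. Let $A$ be the
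event that an interval of type $*$ starts at $0$ and all its guesses equal
$w$. Let $B=\{V_s\neq w\text{ for }m\leq s\leq R\}$. Then $\Pp(A)>0$,
\[
  \Pp(B\mid A)\leq\prod_{j=m}^{R}e^{-\Delta_*(j)}=e^{-g_*(m)},
  \qquad \Pp(B)\geq1-R/w^2.
\]
Take $w$ large.

(c) For large $k$ we have $R(g^{(k)})=R(\bar g)$, and \eqref{eq:fit1}
consists of finitely many strict inequalities.
\end{proof}

\subsection{The second kind: excluding an event}

In this subsection $R:=R(\bar g)\geq1$. Put
\[
  q_i:=\frac{\delta\,2^{-i}}{4R},\qquad
  q:=\sum_{i\geq1}q_i=\frac\delta{4R},\qquad
  K_i:=e^{g_i(1)}
  \Bigl(\min\{\tfrac12,\varepsilon_1^2,\ldots,\varepsilon_{i-1}^2\}\Bigr)^{-R},
  \qquad \zeta_i:=4R\sum_{j\geq i}\varepsilon_j.
\]
A nonempty design fits $g\leq\bar g$ if
\begin{equation}\label{eq:fit2}
  2\varepsilon_iK_i\leq q_i,\qquad
  (1-\zeta_i)\,e^{-g_i(m)}>e^{-g(m)}
  \qquad(i\leq I,\ m\leq R_i).
\end{equation}
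These conditions imply $R_i\leq R$ and $\zeta_i\leq2Rq$. Observe that $K_i$
does not involve $\varepsilon_i$ or any later rate.

The process is the stationary concatenation of i.i.d.\ words, drawn as
follows.
\begin{itemize}
\item With probability $\varepsilon_i$, the word is a \emph{long word of
type $i$}, with positions $0,1,\ldots,R_i$. The symbol at position $0$ is
$i$. Each later symbol equals $l$ with probability $q_l$ for $1\leq l<i$,
and is $0$ otherwise. At position $j\geq1$, channel $i$ is uniform on
$[0,e^{-\Delta_i(j)})$.
\item With probability $\varepsilon_i^2$, it is a single letter with symbol
$i$.
\item With the remaining probability, which is at least $1-q\geq1/2$, it is
a single letter with symbol $0$.
\end{itemize}
All channels not specified are uniform on $[0,1)$, and all choices within a
word are independent. Word boundaries are not observed.

We write $\otimes$ for independent concatenation. Let $\Lambda$ be the law
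of the one-sided sequence started at a word boundary. For $0\leq j<R_i$, let
$\pi_{i,j}$ be the law of the letters at positions $j+1,\ldots,R_i$ of a long
word of type $i$. Decomposing according to the word in progress, the
one-sided stationary law is
\begin{equation}\label{eq:nu}
  \nu=\frac{\Lambda+\sum_i\varepsilon_i\sum_{j<R_i}\pi_{i,j}\otimes\Lambda}
           {1+\sum_i\varepsilon_iR_i}.
\end{equation}
Let $G_{i,j}$ be the set of one-sided sequences such that, for each
$1\leq s\leq R_i-j$, the $s$th letter has symbol less than $i$ and has
$u^i<e^{-\Delta_i(j+s)}$.

\begin{lemma}[Domination for the words]\label{lem:words}
We have $\Lambda\geq(1-\delta)\nu$, and for all $i$ and $0\leq j<R_i$,
\[
  \nu(G_{i,j})\geq(1-\zeta_i)\,e^{-g_i(j+1)},\qquad
  \pi_{i,j}\otimes\Lambda\geq(1-\delta)\,\nu(\,\cdot\mid G_{i,j}).
\]
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the law of a letter with symbol $i$ and channels
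distributed as $\lambda$. Let $\sigma$ be the subprobability measure of the
single-letter words. Then
\begin{equation}\label{eq:renewal}
  \Lambda=\sigma\otimes\Lambda
  +\sum_i\varepsilon_i\,\lambda_i\otimes\pi_{i,0}\otimes\Lambda.
\end{equation}
In particular $\Lambda\geq\sigma^{\otimes r}\otimes\Lambda$ for every $r$.
Put $r=R_i-j$. The measure $\pi_{i,j}$ uses only symbols less than $i$ and
has density at most $e^{g_i(1)}$. On these symbols, $\sigma$ has density at
least $\min\{\frac12,\varepsilon_1^2,\ldots,\varepsilon_{i-1}^2\}$. Hence
$\pi_{i,j}\leq K_i\sigma^{\otimes r}$, and
$\pi_{i,j}\otimes\Lambda\leq K_i\Lambda$. Substituting this in \eqref{eq:nu}
and \eqref{eq:renewal}, and using
$\varepsilon_i^2+\varepsilon_iK_i\leq2\varepsilon_iK_i\leq q_i$, we obtain
\begin{equation}\label{eq:dom}
  \nu\leq(1+Rq/2)\,\Lambda,\qquad
  \Lambda\leq\bar\lambda\otimes\Lambda,\qquad\text{where }
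  \bar\lambda:=\lambda_0+\sum_iq_i\lambda_i.
\end{equation}
The first inequality proves $\Lambda\geq(1-\delta)\nu$.

A word that meets $[1,r]$ starts at one of at most $2R$ times. So, with
probability at least $1-\zeta_i$, no word with initial symbol $\geq i$ meets
$[1,r]$. Conditionally on this event, the symbols in $[1,r]$ are less than
$i$, and channel $i$ is i.i.d.\ uniform there. Since
$\sum_{s=1}^r\Delta_i(j+s)=g_i(j+1)$, the bound on $\nu(G_{i,j})$ follows.

On symbols less than $i$, the weights of $\bar\lambda$ are at most
$(1-q)^{-1}$ times the symbol probabilities inside a long word of type $i$.
Iterating the second inequality of \eqref{eq:dom} $r$ times therefore gives
\[
  \1_{G_{i,j}}\,\nu\leq(1+Rq/2)\,(1-q)^{-r}\,e^{-g_i(j+1)}\,
  \pi_{i,j}\otimes\Lambda.
\]
Divide by $\nu(G_{i,j})$ and note that
$(1-\zeta_i)(1-q)^r/(1+Rq/2)\geq1-\frac72Rq\geq1-\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks} for the second kind]
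The process is a function of a finite irreducible aperiodic Markov chain,
which records the current sort of word and the position in it, and of an
independent i.i.d.\ sequence. Hence it is mixing. Densities exist by
construction.

(a) Let $\cH$ be generated by the letters and this chain up to time $0$. If
the word covering time $0$ ends before time $m$, then $\mu$ is a shift of
$\Lambda$. As $\nu$ is shift invariant, Lemma~\ref{lem:words} gives
$\mu\geq(1-\delta)\nu$, and we take $\kappa=\nu$. Otherwise
$\mu=\pi_{i,j}\otimes\Lambda$ with $m\leq j+1\leq R_i$, and we take
$\kappa=\nu(\,\cdot\mid G_{i,j})$. Then $\mu\geq(1-\delta)\kappa$ and
$\nu\geq\nu(G_{i,j})\kappa$. By \eqref{eq:fit2},
$\nu(G_{i,j})\geq(1-\zeta_i)e^{-g_i(m)}>e^{-g(m)}$.

(b) Append the type \eqref{eq:new}. For small $\varepsilon_*$, the conditions
\eqref{eq:fit2} hold for all types, for $g$ and for $\bar g$. The law of a
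word converges in total variation as $\varepsilon_*\to0$, so the process
laws converge by \eqref{eq:nu}. Put
\[
  A=\{y_{-R}=\cdots=y_{-1}=0,\ y_0=*\},\qquad
  B=\{u_s^*<e^{-\Delta_*(s)}\text{ for }m\leq s\leq R_*\}.
\]
Then $\Pp(A)>0$. Long words begin with a nonzero symbol, so the $R$ zeros
force a word to start at time $0$. Given $A$, this word is long with
probability $\varepsilon_*/(\varepsilon_*+\varepsilon_*^2)$. Hence
$\Pp(B\mid A)\geq1-\varepsilon_*$. Channel $*$ is i.i.d.\ uniform outside
long words of type $*$, so $\Pp(B)\leq e^{-g_*(m)}+2R\varepsilon_*$.

(c) The conditions in \eqref{eq:fit2} that involve $g$ are finitely many
strict inequalities.
\end{proof}

\section{Processes with prescribed profiles}

\subsection{Finite period}

Let $a'\leq a$ be elements of $\cS$ with the same finite period $p$. Define
\[
  h(m):=-\log\bigl(p(1-a(m))\bigr),\qquad
  h_l(m):=\Bigl(\min\bigl\{h(m),\tfrac1{l-1}\bigr\}-\tfrac1l\Bigr)_+
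  \quad(l\in\N),
\]
with $1/0=\infty$. Since $h$ decreases to zero, each \emph{layer} $h_l$ is a
hazard, and $\sum_lh_l=h$. Define $h'$ and $h'_l$ from $a'$ in the same way.
Then $h'_l\leq h_l$.

For each $l$, choose a design that fits $h'_l$ and $h_l$, with envelope
$h_l$ and tolerance $\delta_l=2^{-l-1}$. All but finitely many of the designs
must be empty. Use the first kind if $p=1$ and the second kind if $p\geq2$,
and run the resulting processes independently.

If $p\geq2$, add an independent \emph{clock} with a rate $\theta\in(0,1)$.
Let $\Theta$ be uniform on $\{0,\ldots,p-1\}$. Independently at each time
$t$, the clock shows $1+((t+\Theta)\bmod p)$ with probability $\theta$, and
shows $0$ otherwise. Conditioning on $\Theta$ and the past shows that the
clock is $(1,1/p)$-minorized at every lag. Almost surely, $\Theta$ is
determined by the past of the clock and also by its future from any lag.

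At each time, the symbols of all components form an element $y$ of a
countable set, with $y=0$ when all of them vanish. The channels form a point
$u\in[0,1)^{\N\times\N}$. Fix a Borel bijection $\iota$ from this cube to
$[0,1)$ that carries product measure to Lebesgue measure. Choose a partition
of $[0,1)$ into nondegenerate half-open intervals $J_y$. Encode $(y,u)$ as
the point at relative position $\iota(u)$ in $J_y$. The encoding is a Borel
bijection, so it preserves profiles and minorizations. Let $\cG(a',a)$ be the
set of laws obtained from all choices of designs, clock rate and partition.

\begin{proposition}[Assembly]\label{prop:assembly}
The laws in $\cG(a',a)$ are ergodic and have finite-dimensional densities.
Moreover:
\begin{enumerate}
\item[\textup{(a)}] With $b=1-a'(m)$ and $b^*=\max\{b,1/2\}$, each is
$(b,b^*)$- or $(b^*,b)$-minorized at lag $m$. In particular, its profile is
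at most $a'$.
\item[\textup{(b)}] For all $m$ and $\eta>0$, the laws with
$\phi(m)>a'(m)-\eta$ are dense in $\cG(a',a)$.
\item[\textup{(c)}] If $a_k\app a$, then each law in $\cG(a',a)$ belongs to
$\cG(a_k,a)$ for all large $k$.
\item[\textup{(d)}] The i.i.d.\ uniform law lies in the closure of
$\cG(a',a)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The process is a factor of the product of a cyclic rotation and a mixing
process, so it is ergodic. Densities are inherited from
Proposition~\ref{prop:blocks}.

(a) The empty layers together form one i.i.d.\ process. Multiply the
minorizations of the remaining components, using
\[
  \prod_le^{-h'_l(m)}=pb,\qquad \prod_l(1-\delta_l)\geq\tfrac12.
\]
For $p=1$ this gives $(b,b^*)$. For $p\geq2$, with the clock, it gives
$(1/2,b)$, and then $b\leq1/2=b^*$. Now apply \eqref{eq:minor}.

(b) Fix $L$ and $\eta'>0$. Apply Proposition~\ref{prop:blocks}(b) in each
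layer $l\leq L$, with $g=h'_l$ and error $\eta'$. This changes the law as
little as we wish. Let $A$ and $B$ be the intersections over $l\leq L$ of
the events obtained. If $p\geq2$, intersect both with $\{\Theta=0\}$. By
independence, for either kind,
\[
  \phi(m)\geq|\Pp(B\mid A)-\Pp(B)|
  \geq(1-\eta')^L-\frac1p\prod_{l\leq L}\bigl(e^{-h'_l(m)}+\eta'\bigr).
\]
As $\eta'\to0$ and then $L\to\infty$, the right side tends to
$1-e^{-h'(m)}/p=a'(m)$.

(c) The $l$th layer of $a_k$ is at most $h_l$ and converges pointwise to
it. Apply Proposition~\ref{prop:blocks}(c) to the finitely many nonempty
designs.

(d) Take all designs empty, let $\theta\to0$, and let the length of $J_0$
tend to $1$.
\end{proof}

\subsection{The constant profile}

When $a_k\app\one$, the periods may vary, and Proposition~\ref{prop:assembly}(c)
is not available. Instead we use the fact that $a_k$ is close to $1$ on long
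initial segments, which leaves room for an additional finitely dependent
process.

Call a stationary finite-valued process $S$ \emph{$(R,\gamma)$-regular},
where $R\in\N$ and $0<\gamma\leq1$, if its fields $\cF_{-\infty}^0$ and
$\cF_{R+1}^\infty$ are independent and
\[
  \gamma\,\Pp(A)\Pp(B)\leq\Pp(A\cap B)\leq\gamma^{-1}\Pp(A)\Pp(B)
  \qquad(A\in\cF_{-\infty}^0,\ B\in\cF_1^\infty).
\]
Such a process is mixing. At every lag it is $(1,\gamma)$-minorized, with
$\kappa=\mu$, and $(\gamma,1)$-minorized, with $\kappa=\nu$. At lags $m>R$ it
is $(1,1)$-minorized.

\begin{lemma}[Approximation by regular processes]\label{lem:regular}
Every stationary process $S'$ with values in $\{0,\ldots,N-1\}$ is a limit of
regular processes with values in the same set.
\end{lemma}

\begin{proof}
Fix $n$ and $\eta\in(0,1)$. Cut each edge of $\mathbb Z$ independently with
probability $\eta/n$. Fill each resulting segment of length at most $L$ with
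an independent block of $S'$, and fill longer segments with zeros. Then,
independently at each site and with probability $\eta/n$, replace the letter
by a uniform one. For large $L$, the resulting stationary process $S$ has its
$n$-dimensional marginal within $3\eta$ of that of $S'$.

The letter $S_t$ is a function of i.i.d.\ variables within distance $L+1$ of
$t$, so the required independence holds with $R=2L+2$. Put
$\gamma=(\eta/(nN))^R$. For $A\in\cF_{-\infty}^0$, $B'\in\cF_{R+1}^\infty$
and a word $w$ of length $R$, the resampling ensures that
\[
  \gamma\,\Pp(A)\Pp(B')\leq\Pp(A\cap\{S_1^R=w\}\cap B')\leq\Pp(A)\Pp(B').
\]
Compare this with the same bounds for $A$ equal to the whole space. This
proves the regularity inequalities for $B=\{S_1^R=w\}\cap B'$. Every event in
$\cF_1^\infty$ is a finite disjoint union of such events.
\end{proof}

\begin{proposition}[Approach to the constant profile]\label{prop:one}
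If $a_k\app\one$ and $a_k\neq\one$ for all $k$, then there are nonempty sets
$\cG_k\subseteq\cE$ satisfying \textup{(G1)--(G3)}.
\end{proposition}

\begin{proof}
Let $\cG_k$ consist of $\cG(a_k,a_k)$ together with the laws of all processes
\[
  X_t=\frac{S_t+Z_t}{N},\qquad N\in\N,
\]
where $Z$ has law in $\cG(a_k,a_k)$, and $S$ is independent of $Z$, takes
values in $\{0,\ldots,N-1\}$, and is $(R,\gamma)$-regular with
$1-a_k(R)\leq\gamma/2$. These laws are ergodic and have finite-dimensional
densities. The letter $X_t$ determines the pair $(S_t,Z_t)$.

For (G1), put $b=1-a_k(m)$. If $m>R$, then $S$ does not affect the
minorization of Proposition~\ref{prop:assembly}(a). If $m\leq R$, then
$b\leq\gamma/2\leq\gamma b^*$. Combining $(b,b^*)$ with $(1,\gamma)$, or
$(b^*,b)$ with $(\gamma,1)$, shows that $X$ is $(b,b)$-minorized. In both
cases $\phi_X(m)\leq a_k(m)$.

For (G2), keep $S$ fixed and perturb $Z$ by
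Proposition~\ref{prop:assembly}(b), noting that $\phi_X\geq\phi_Z$.

For (G3), we approximate an arbitrary stationary $[0,1)$-valued process $X'$
with finite-dimensional densities. Fix $n$ and $\eta>0$. Put
$S'_t=\lfloor NX'_t\rfloor$, and let $U$ be an independent i.i.d.\ uniform
sequence. The $n$-dimensional density of $(S'+U)/N$ is the average of the
density of $X'$ over cubes of side $1/N$. If $N$ is a large power of two,
the two marginals are within $\eta$ by martingale convergence.

By Lemma~\ref{lem:regular}, choose an $(R,\gamma)$-regular $S$ whose
$n$-dimensional marginal is within $\eta$ of that of $S'$. For all large $k$
we have $1-a_k(R)\leq\gamma/2$. For each such $k$,
Proposition~\ref{prop:assembly}(d) supplies $Z$ with law in $\cG(a_k,a_k)$
whose $n$-dimensional marginal is within $\eta$ of that of $U$. The law of
$(S+Z)/N$ belongs to $\cG_k$, and its $n$-dimensional marginal is within
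$3\eta$ of that of $X'$.
\end{proof}

\section{Completion of the proof}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
If $a\neq\one$, the sets $\cG_k=\cG(a_k,a)$ satisfy (G1)--(G3) by parts
(a)--(c) of Proposition~\ref{prop:assembly}. If $a=\one$ and no $a_k$ equals
$\one$, use Proposition~\ref{prop:one}. In both cases Lemma~\ref{lem:baire}
applies. The second case, with $a_k\equiv1-1/k$ and $E_n=\R^{n\times n}$,
shows in particular that some ergodic process has profile $\one$. That
process settles the remaining case, in which some $a_k$ equals $\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Propositions~\ref{prop:upper} and~\ref{prop:lower}, almost surely
$\widehat a_n\app\phi_X$ after finitely many terms are discarded. When
$\phi_X=\one$, only Proposition~\ref{prop:lower} is needed. The remaining
terms lie in $\cC$ by heredity, and both assertions follow from the
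definitions. The statistic $F(\widehat a_n)$ is Borel because $\widehat a_n$
has finite range.

(ii) Passing to a subsequence, we find $a_k\app a\in\cC$ and $r>0$ with
$d(F(a_k),F(a))>2r$ for all $k$. Each $a_k$ lies in $\cC$. If $(T_n)$ were
weakly consistent, the events $E_n=\{d(T_n,F(a))>r\}$ would satisfy the
hypothesis of Theorem~\ref{thm:ind}. The process with profile $a$ given by
that theorem contradicts consistency.

(iii) Choose $a_k\app a\in\cC$ with $F(a_k)\neq F(a)$ for all $k$. For a
process with profile $a_k$, the distance $d(T_n,F(a))$ converges in
probability to a positive number. Apply Theorem~\ref{thm:ind} to
$E_n=\{d(T_n,F(a))>r_n\}$.
\end{proof}

Call $F$ \emph{estimable on $\cC$} if it has a weakly consistent estimator
there or, equivalently, a strongly consistent one based on one trajectory.
We give $[0,\infty]$ any metric inducing its usual topology.

\begin{corollary}[Limits on estimating the sum]\label{cor:sum}
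Let $a\in\cS$ have a finite positive sum $\Phi$. Let $(T_n)$ be weakly
consistent for the sum on the class $\{a'\in\cS:a'\leq a\}$. For every
sequence $r_n\geq0$ tending to zero, some stationary ergodic process with
profile $a$ satisfies
\[
  \limsup_{n\to\infty}\Pp(T_n<\Phi-r_n)=1.
\]
Moreover, finiteness of the sum is not estimable among $\phi$-mixing
processes.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ind} with $a_k=(1-1/k)a$ and $E_n=\{T_n<\Phi-r_n\}$.
For the last assertion, approach the sequence $(1/m)$ by its finitely
supported truncations and use Theorem~\ref{thm:main}(ii).
\end{proof}

Taking $a=(1/2,0,0,\ldots)$ rules out a rate among $1$-dependent processes.
Taking $r_n=0$ shows that no consistent estimator is an upper confidence
bound at any positive asymptotic level.

\begin{corollary}[Further functionals]\label{cor:examples}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] Let $f_m:[0,1]\to[0,\infty)$ be nondecreasing with
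$f_m(0)=0$. Then $\sum_mf_m(\phi(m))$ is estimable on $\cS$ if and only if
every $f_m$ is left-continuous.
\item[\textup{(b)}] For $0<x<1$, the mixing time $\inf\{m:\phi(m)\leq x\}$ is
estimable on $\cS$. The variant $\inf\{m:\phi(m)<x\}$ is not estimable even
among $1$-dependent processes.
\item[\textup{(c)}] On $\cS\setminus\{\one\}$, the limit
$\phi(\infty)=\lim_m\phi(m)$ is identified exactly in finite time, the series
$\sum_m(\phi(m)-\phi(\infty))$ is estimable, and the whole profile is
estimable in the supremum norm. None of the three is estimable on $\cS$.
\item[\textup{(d)}] Among processes with $\Phi<\infty$, the whole profile is
estimable in $\ell_1$. The decay exponent
$\liminf_m(-\log\phi(m))/\log m$ is not estimable there.
\end{enumerate}
\end{corollary}

\begin{proof}
We check the criterion of Theorem~\ref{thm:main}.

(a) Let the $f_m$ be left-continuous and $a_k\app a$. The sum at $a_k$ is at
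most the sum at $a$, and Fatou's lemma gives the reverse bound in the limit.
If $f_m$ is not left-continuous at $x$, take $a=x\1_{[1,m]}$ and lower its
$m$th term slightly.

(b) If $a_k\app a$, then for each fixed $m$ the statements $a_k(m)\leq x$ and
$a(m)\leq x$ are equivalent for large $k$. For the variant, take
$a=(x,0,0,\ldots)$ and $a_k=(1-1/k)a$.

(c) If $a_k\app a\neq\one$, then $a_k(\infty)=a(\infty)$ and
$0\leq a(m)-a_k(m)\leq a(m)-a(\infty)$. This gives uniform convergence, and
the series is handled as in (a). All three functionals are discontinuous
along $\1_{[1,k]}\app\one$.

(d) The first claim is dominated convergence. For the second, approach
$(m^{-2})$ by its finitely supported truncations.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} reduces the question whether a feature of the
$\phi$-mixing coefficients can be learned to a question about numerical
sequences. For such features, neither additional independent trajectories
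nor a weaker mode of convergence enlarges what can be learned. Prior upper
bounds help only by removing the profiles at which $F$ is discontinuous.

Part of the motivation in~\cite{KL,Yao} is that $\Phi$ enters concentration
inequalities for dependent data, where one needs an upper bound for it.
Corollary~\ref{cor:sum} shows that a consistent estimate plus a vanishing
margin cannot supply such a bound, even under $1$-dependence. A margin that
does not vanish, or an assumption on the law that goes beyond an upper bound
on its profile, is necessary. Our estimator is designed for consistency
only, and we make no claim about its accuracy on parametric subclasses.

\end{document}
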